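# Optimal Frank–Wolfe Rates on the Simplex with Biased and Noisy Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel rank selection for low-rank adapters leads to a smooth nonconvex problem on a simplex, whose gradient is known only through a biased and noisy estimate. The convergence theorem of dEBORA (Zangrando et al., 2025) reaches Frank–Wolfe gap $\varepsilon$ provided the error of this estimate is itself $O(\varepsilon)$. This excludes a fixed bias and costs $O(\varepsilon^{-4})$ samples under bounded variance. We remove the requirement by using objective values to correct the estimate. With logarithmic dependence on the dimension, the total number of values and samples is $\widetilde O(\varepsilon^{-5/2})$ for unbiased estimates of bounded variance, $\widetilde O(\varepsilon^{-2})$ if they are also mean-square Lipschitz, and $\widetilde O(\varepsilon^{-3})$ under any fixed bias. We prove matching lower bounds for all randomized algorithms in high dimension, and determine the trade-off between the two kinds of query up to logarithms.

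## 1 Introduction

Bilevel optimization allows the rank of an adapter to be learned together with its factors. In dEBORA (Zangrando et al., 2025), the upper level selects singular values in a simplex, using an away-step Frank–Wolfe method and an inexpensive hypergradient estimate. Theorem 6.2 of that paper gives a gap of order $n^{-1/2}$ after $n$ iterations.

That theorem, however, needs the oracle error to be less than one eighth of the target precision $\varepsilon$. The random part of the error must be suppressed by batches of size $\varepsilon^{-2}$. The systematic part does not decrease with the batch size, so the theorem says nothing about precisions below the bias.

In this paper, we keep the $O(\varepsilon^{-2})$ iteration bound and drop the small-error hypothesis. We use the two oracles that dEBORA uses when run with its Armijo search, namely hypergradient estimates and values of the upper-level objective. The key observation is that linear minimization over a simplex needs the gradient only in the maximum norm. Averaging $B$ estimates divides the squared Euclidean noise by $B$. Measuring the remaining error along $m$ random directions then divides the squared error of each coordinate by a further factor $m$. The two gains multiply, while their costs add.

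Applying this correction to gradient differences at dyadic time scales lowers the known exponents $4$ and $3$ of stochastic and variance-reduced Frank–Wolfe to $5/2$ and $2$. It also eliminates the error floor due to bias. A hard instance built on a smooth binary search tree shows that these exponents are optimal.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 describe the estimator and the algorithm. Section 6 states the upper and lower bounds, Section 7 compares them with known rates, and Section 8 concludes. Proofs are in the appendices.

## 2 Related Work

**Inexact Frank–Wolfe Methods.** The nonconvex $n^{-1/2}$ rate is due to Lacoste-Julien (2016), and to Bomze et al. (2020) for away steps. Pairwise steps are analyzed by Lacoste-Julien & Jaggi (2015). Venturini et al. (2023), Zangrando et al. (2025), Palmieri et al. (2026) and Hu (2026) allow inexact gradients. In all four works, the attainable gap is limited by the oracle error.

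**Variance Reduction.** For unbiased gradients, stochastic Frank–Wolfe uses $O(\varepsilon^{-4})$ samples (Reddi et al., 2016). Smoothness of the samples improves this to $O(\varepsilon^{-3})$ (Yurtsever et al., 2019); see Peng (2026) for a recent account. We take the arrangement of gradient differences on a binary tree from Asi et al. (2021) and Arora et al. (2023). Chen et al. (2026) use the same ancestor indexing as we do.

**Correcting Gradients with Function Values.** Finite differences give $O(r\varepsilon^{-2})$ complexity in dimension $r$; see Balasubramanian & Ghadimi (2022) for zeroth-order conditional gradient methods. A reference vector serves as a control variate for directional derivatives in SEGA (Hanzely et al., 2018) and in Ryabchenko et al. (2026). The residual tracking of Chayti et al. (2026) is closely related. Recovering coordinates through random signs and medians goes back to Charikar et al. (2002). Our contribution to the upper bound is the joint allocation of samples and values across scales, and the rates that follow from it.

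**Lower Bounds.** We use the zero-chain principle of Carmon et al. (2020), the Bernoulli masking of Arjevani et al. (2023), and an adaptive sensing argument in the style of Arias-Castro et al. (2013). Arjevani et al. prove $\varepsilon^{-4}$ and $\varepsilon^{-3}$ lower bounds for the Euclidean gradient norm, even when exact values are available. Our results show that these barriers do not carry over to the simplex. Buzaglo & Kornowski (2026) give lower bounds for Frank–Wolfe gaps in constrained stochastic optimization. Our instance must fit a long descent path inside a simplex, for which we use a multiscale design in the spirit of Whitney (1935).

## 3 The Upper-Level Problem and Its Oracles

Write $f(s)=f_1(\mathcal B^*(s),s)$ for the upper-level loss evaluated at the lower-level solution. After a translation, the problem of Zangrando et al. (2025) is
$$
\min_{s\in S}f(s),\qquad S=\{s\in\mathbb R^r:s\ge0,\ \|s\|_1\le\tau\},\qquad r\ge2 .
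$$
The vertices are $v_0=0$ and $v_i=\tau e_i$, and the diameter is $\Delta=\sqrt2\,\tau$. Unmarked norms are Euclidean. We assume that $\nabla f$ is $M$-Lipschitz on $S$, and that the starting vertex satisfies $f(s_0)-\min_Sf\le F$.

A vertex is *active* at $s$ if its barycentric weight is positive. The Frank–Wolfe and pairwise gaps are
$$
g^{FW}(s)=\max_{z\in S}\nabla f(s)^\top(s-z)\ \le\ g^{PW}(s)=\max_{v_i\text{ active}}\nabla f(s)^\top v_i-\min_i\nabla f(s)^\top v_i .
$$

A *value query* returns $f(s)$. A *hypergradient call* returns $\widetilde G(s;\omega)$, where the samples $\omega$ are i.i.d. and may be reused at different points. All query points lie in $S$.

**Assumption 3.1.** With $G(s)=\mathbb E\,\widetilde G(s;\omega)$, for all $s,s'\in S$,
$$
\|G(s)-\nabla f(s)\|\le b,\qquad \mathbb E\|\widetilde G(s;\omega)-G(s)\|^2\le\sigma^2,
$$
$$
\mathbb E\|\widetilde G(s;\omega)-\widetilde G(s';\omega)\|^2\le L^2\|s-s'\|^2 .
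$$
We take $L\ge\max\{M,\sigma/\Delta\}$. The value $L=\infty$ is allowed and makes the last condition void.

For comparison, Theorem 6.2 of Zangrando et al. (2025), at stopping precision $\varepsilon$, requires
$$
\mathbb E\big[\big((\nabla f(s)-\widetilde G(s;\omega))^\top(z-s)\big)^2\big]\le\chi^2\quad\text{for all }s,z\in S,\qquad \chi<\varepsilon/8. \tag{1}
$$
Comparing $z=v_i$ with $z=v_0$ shows that the moment bound in (1), for *any* $\chi$, implies Assumption 3.1 with $b=\sigma=2\chi\sqrt r/\tau$ and $L=\infty$.

The constants $M,F,b,\sigma,L$ are known to the algorithm. Throughout, $0<\varepsilon\le\min\{F,M\Delta^2\}$ and
$$
Q=\frac{M\Delta^2}{\varepsilon},\qquad T=\frac{M\Delta^2F}{\varepsilon^2},\qquad \nu=\min\Big\{\frac{\sigma\Delta}{q\varepsilon},\frac LM\Big\}.
$$
Thus $1\le Q\le T$. The parameter $q\ge1$ will be, up to logarithms, the budget of value queries per iteration. The notation $\widetilde O$ hides logarithms of $T$, $r$ and the inverse failure probability $1/\delta$.

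## 4 Efficient Hypergradient Correction

Fix $\delta\in(0,1)$ and $q$ with
$$
\max\{1,b\Delta/\varepsilon\}\le q\le T. \tag{2}
$$
Such a $q$ exists for all small $\varepsilon$, and can always be made to exist by enlarging $F$. Set
$$
J=\lceil\log_2(40T)\rceil,\qquad \alpha=\frac{\varepsilon}{16(J+1)\Delta},\qquad \mu=\frac{\alpha}{4M\Delta\sqrt r},
$$
$$
m_j=\big\lceil2^{12}(J+1)^2\,2^jq\big\rceil,\qquad B_j=\big\lceil2^j(1+\nu^2)/q\big\rceil .
$$
Let $R$ be the least odd integer with $R\ge8\log(r2^J/\delta)$.

For $u\in\{\pm1\}^r$, let $z_\pm\in S$ have entries $\tau/r$ where $u_i=\pm1$ and zero elsewhere. We approximate $\nabla f(s)^\top u$ using two feasible points:
$$
\mathcal D(s,u)=\frac r{\mu\tau}\Big[f\big((1-\mu)s+\mu z_+\big)-f\big((1-\mu)s+\mu z_-\big)\Big].
$$

The *level* of an index $n\ge1$ is the largest $j$ such that $2^j$ divides $n$, and its *parent* is $n^-=n-2^j$. Index $0$ has level $J$, and all terms referring to its parent are omitted. Algorithm 1 estimates the change of the gradient between $s_{n^-}$ and $s_n$.

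**Algorithm 1** Corrected hypergradient $\widehat G_n$, for $n$ of level $j$

1. Repeat steps (a)–(c) $R$ times, with fresh randomness.
   - (a) If $2^j\le q$, set $P=0$. Otherwise let $P$ be the mean of $\widetilde G(s_n;\omega)-\widetilde G(s_{n^-};\omega)$ over $B_j$ samples.
   - (b) Draw independent uniform $u_1,\dots,u_{m_j}\in\{\pm1\}^r$.
   - (c) Form $Y=P+\frac1{m_j}\sum_l\big[\mathcal D(s_n,u_l)-\mathcal D(s_{n^-},u_l)-P^\top u_l\big]u_l$.
2. Return $\widehat G_n=\widehat G_{n^-}+\operatorname{median}(Y)$, with the median taken coordinatewise over the $R$ trials.

**Theorem 4.1** (Hypergradient Correction). *Let Assumption 3.1 and (2) hold. Let $s_0,s_1,\ldots\in S$ be chosen adaptively, with $\|s_n-s_{n-1}\|\le\Delta/(4Q)$. Then, with probability at least $1-\delta$,*
$$
\Delta\,\|\widehat G_n-\nabla f(s_n)\|_\infty\le3\varepsilon/16\qquad\text{for all }n<2^J .
$$
*The numbers of value queries and hypergradient calls used for all these estimates satisfy*
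$$
N_f=O(qTJ^3R),\qquad N_G=O\big((1+\nu^2)(T/q)JR\big).
$$
*The same holds if every value has an arbitrary error of magnitude at most $\zeta=\alpha^2/(46Mr^{3/2})$.*

The proof is in Appendix A. The tolerance $\zeta$ permits an inexact lower-level solve.

## 5 Optimization with Pairwise Frank–Wolfe

Let $k=\lceil4Q\rceil$. We keep each iterate as an average of $k$ vertices, with repetitions, and exchange one of them per iteration. Every step then has full length, so drop steps need no separate analysis.

**Algorithm 2** Corrected pairwise Frank–Wolfe. For $n=0,\dots,2^J-1$:

1. **Scores.** Compute $\widehat G_n$ by Algorithm 1 and set $\gamma_i=\widehat G_n^\top v_i$ for $0\le i\le r$.
2. **Frank–Wolfe vertex.** Choose $i^+$ minimizing $\gamma_i$.
3. **Away vertex.** Choose $i^-$ maximizing $\gamma_i$ over the vertices active at $s_n$.
4. **Stopping test.** If $\gamma_{i^-}-\gamma_{i^+}\le5\varepsilon/8$ or $n=2^J-1$, return $\hat s=s_n$.
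5. **Update.** Set $s_{n+1}=s_n+(v_{i^+}-v_{i^-})/k$.

## 6 Theoretical Properties of the Corrected Algorithm

Our main result places no smallness condition on the bias or the variance. It is proved in Appendix B.

**Theorem 6.1.** *Let Assumption 3.1 and (2) hold. With probability at least $1-\delta$, Algorithm 2 decreases $f$ at every update, stops after fewer than $40M\Delta^2F/\varepsilon^2$ updates, and returns $\hat s$ with*
$$
g^{FW}(\hat s)\le g^{PW}(\hat s)\le\varepsilon .
$$
*Every iterate has at most $5M\Delta^2/\varepsilon$ nonzero entries, and*
$$
N_f=\widetilde O(qT),\qquad N_G=\widetilde O\Big(\frac Tq\Big[1+\min\Big\{\frac{\sigma\Delta}{q\varepsilon},\frac LM\Big\}^2\Big]\Big). \tag{3}
$$

**Remark 6.2.** Under the original hypothesis (1), no values are needed. Take $\gamma_i$ to be the median of $\widetilde G(s_n;\omega)^\top(v_i-s_n)$ over $O(\log(rT/\delta))$ samples. The conclusions of Theorem 6.1 then hold with $N_f=0$ and $N_G=\widetilde O(T)$ (Appendix B). The medians supply the error bound at a sample-dependent vertex that Equation (21) of Zangrando et al. (2025) uses, and that (1) alone does not give for a single sample.

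**Remark 6.3.** Minibatch losses can replace values of $f$. Suppose each summand in step (c) uses its own independent loss $\tilde f$, with $M$-Lipschitz gradient, $\mathbb E\nabla\tilde f=\nabla f$ and $\mathbb E\|\nabla\tilde f-\nabla f\|^2\le(q\varepsilon/\Delta)^2$ on $S$. Theorems 4.1 and 6.1 remain valid (Appendix A). Taking $q$ of order $1/\varepsilon$ removes a fixed bias with $\widetilde O(\varepsilon^{-3})$ minibatch evaluations.

The next result shows that the two counts in (3) cannot both be reduced, and that the restriction on the bias in (2) is necessary. Its proof is in Appendix C.

**Theorem 6.4.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le F\le M\Delta^2$ and $1\le q\le cQ/\log(2Q)$. Consider a randomized algorithm that makes at most $N_f\le cqT$ exact value queries and at most $N_G$ hypergradient calls, in dimension $r\ge CQ^8(1+N_G)$. Suppose that either*

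- *(a) $N_G\le c(1+\nu^2)T/q$, or*
- *(b) $b\ge Cq\varepsilon/\Delta$.*

*Then there is an instance as in Section 3, with $s_0=0$, on which the output has $g^{FW}\le\varepsilon$ with probability at most $1/2$. In case (a) the oracle is unbiased.*

Taking $q=1$ and $\sigma=0$ shows that $\Omega(T)$ queries are needed on the simplex even with exact gradients. Optimizing over $q$ gives the total complexity (Appendix D).

**Corollary 6.5.** *Let*
$$
\kappa=\max\Big\{1,\ \frac{b\Delta}\varepsilon,\ \min\Big\{\sqrt{\frac{\sigma\Delta}\varepsilon},\ \frac LM\Big\}\Big\}.
$$
*If $\kappa\le T$, Algorithm 2 with $q=\kappa$ uses $\widetilde O(\kappa M\Delta^2F/\varepsilon^2)$ queries in total.*

*Conversely, let $b,\sigma\le M\Delta$, which implies $\kappa\le T$. Let $F\le M\Delta^2$, and let $Q$ and $r/Q^{11}$ exceed an absolute constant. Every algorithm that reaches gap $\varepsilon$ with probability $2/3$ on all instances needs $\Omega(\kappa T/\log(2Q))$ queries.*

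## 7 Comparison of Oracle Costs

Table 1 shows the dependence on $\varepsilon$ when the other parameters are fixed.

**Table 1:** Total queries to reach gap $\varepsilon$, among bounds with at most logarithmic dependence on $r$.

| Oracle | Earlier Frank–Wolfe guarantee | Corollary 6.5 |
|---|---|---|
| $b=O(\varepsilon)$, $L=\infty$ | $O(\varepsilon^{-4})$ (Reddi et al., 2016, for $b=0$; Zangrando et al., 2025, with batching) | $\widetilde\Theta(\varepsilon^{-5/2})$ |
| $b=O(\varepsilon)$, $L<\infty$ | $O(\varepsilon^{-3})$ (Yurtsever et al., 2019, for $b=0$) | $\widetilde\Theta(\varepsilon^{-2})$ |
| fixed $b>0$ | none below the oracle error | $\widetilde\Theta(\varepsilon^{-3})$ |

The table gives both query types unit cost, while (3) covers unequal costs. For example, let $L=O(M)$, $b\Delta\le\varepsilon$ and $q=1$. Algorithm 2 then uses, up to logarithms, no more values than a line search over $T$ iterations. Its sample count is $\widetilde O(T)$, compared with order $T\sigma^2\Delta^2/\varepsilon^2$ for the batches that enforce (1).

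## 8 Conclusion

We have shown that Frank–Wolfe on the simplex retains its $O(\varepsilon^{-2})$ iteration bound under arbitrary bounded bias and variance, and we have determined the query cost up to logarithms.

The results are oracle bounds, and we have not tested them numerically. The exponents $5/2$ and $2$ rely on accurate values. In a bilevel problem each such value needs a lower-level solve, at a point that need not be sparse. For small $r$, coordinate finite differences, at cost $O(rT)$, can be cheaper. The optimal dependence on $r$ below the threshold of Theorem 6.4 is not settled here.

## A Proof of Theorem 4.1

Put $\eta=\varepsilon/\Delta$. Fix $n$ of level $j$, and condition on everything that precedes the computation of $\widehat G_n$. Let $d=\nabla f(s_n)-\nabla f(s_{n^-})$, so that $d=\nabla f(s_0)$ when $n=0$. For $n\ge1$,
$$
M\|s_n-s_{n^-}\|\le2^j\eta/4. \tag{4}
$$

**Finite differences.** The two points in $\mathcal D(s,u)$ differ by $\mu\tau u/r$ and lie within $\mu\Delta$ of $s$. By the mean value theorem,
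$$
|\mathcal D(s,u)-\nabla f(s)^\top u|\le M\mu\Delta\sqrt r+\frac{2r\zeta}{\mu\tau}\le\frac\alpha2 .
$$
Hence $\|Y-Y^\circ\|_\infty\le\alpha$, where $Y^\circ=P+m_j^{-1}\sum_l\big((d-P)^\top u_l\big)u_l$.

**The error of $P$.** We claim that
$$
\mathbb E\|d-P\|^2\le8\cdot2^jq\eta^2. \tag{5}
$$
If $2^j\le q$, then $n\ge1$ because $2^J>q$. In this case $P=0$, and (5) follows from (4).

Let $2^j>q$. The squared bias of $P$ is at most $4b^2\le4q^2\eta^2\le4\cdot2^jq\eta^2$. For $n\ge1$, one sampled difference has standard deviation at most
$$
\min\{2\sigma,\ L2^j\eta/(4M)\}\le2^{j+1}\eta\nu .
$$
For $n=0$ the standard deviation is at most $\sigma$. The same bound then holds, since $q\le2^J$ and $\sigma\le L\Delta=(L/M)Q\eta\le(L/M)2^J\eta$. So the variance of $P$ is at most $4^{j+1}\eta^2\nu^2/B_j\le4\cdot2^jq\eta^2$, which proves (5).

**Concentration.** Given $P$, the variables $\big((d-P)^\top u_l\big)u_{l,i}$ are independent over $l$. Each has mean $(d-P)_i$ and second moment $\|d-P\|^2$. Since $m_j\alpha^2\ge16\cdot2^jq\eta^2$,
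$$
\mathbb E(Y_i^\circ-d_i)^2\le\mathbb E\|d-P\|^2/m_j\le\alpha^2. \tag{6}
$$
Chebyshev's inequality gives $\mathbb P(|Y_i-d_i|>3\alpha)\le1/4$. By Hoeffding's inequality, the median errs by more than $3\alpha$ with probability at most $e^{-R/8}\le\delta/(r2^J)$.

Take a union bound over $i$ and $n$. The chain $n,n^-,\dots,0$ has at most $J+1$ members, and the vectors $d$ along it sum to $\nabla f(s_n)$. Therefore $\|\widehat G_n-\nabla f(s_n)\|_\infty\le3(J+1)\alpha=3\eta/16$.

**Cost.** At most $2^{J-j}$ indices have level $j$. Each uses at most $4Rm_j$ values. It makes no calls if $2^j\le q$, and at most $2RB_j\le4R2^j(1+\nu^2)/q$ calls otherwise. Summing over $0\le j\le J$ and using $2^J<80T$ gives the stated counts. ∎

**Proof of Remark 6.3.** In the $l$-th summand of $Y^\circ$, the vector $d$ is replaced by an independent unbiased estimate $d_l$. This adds $\mathbb E\|d_l-d\|^2$ to the numerator in (6). For $n\ge1$, the variance assumption and (4) bound the added term by $\min\{4q^2,4^j\}\eta^2\le2\cdot2^jq\eta^2$. For $n=0$ it is at most $q^2\eta^2\le2^Jq\eta^2$. The final bound in (6) therefore still holds, and the rest of the proof is unchanged. ∎

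## B Proof of Theorem 6.1

All barycentric weights are multiples of $1/k$. Hence every update is feasible, and at most $k\le5Q$ vertices are active. Steps have length at most $\Delta/k\le\Delta/(4Q)$, so Theorem 4.1 applies and gives (3).

On the event of that theorem, since $\tau\le\Delta$,
$$
\big|\gamma_i-\gamma_{i'}-\nabla f(s_n)^\top(v_i-v_{i'})\big|\le3\varepsilon/8\qquad\text{for all }i,i',n. \tag{7}
$$
If $\gamma_{i^-}-\gamma_{i^+}\le5\varepsilon/8$, then $g^{PW}(s_n)\le\varepsilon$. Otherwise $\nabla f(s_n)^\top(v_{i^-}-v_{i^+})>\varepsilon/4$, and the point defined by the update satisfies
$$
f(s_n)-f(s_{n+1})>\frac\varepsilon{4k}-\frac{M\Delta^2}{2k^2}\ge\frac\varepsilon{8k}\ge\frac\varepsilon{40Q}.
$$
This can happen fewer than $40QF/\varepsilon=40T\le2^J$ times. So the algorithm stops at an index where the gap test holds. ∎

**Proof of Remark 6.2.** By (1) and Markov's inequality, one sample misses $\nabla f(s_n)^\top(v_i-s_n)$ by more than $3\varepsilon/16$ with probability at most $4/9$. Hoeffding's inequality for the medians and a union bound give (7). The argument above then applies. ∎

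## C Proof of Theorem 6.4

Replacing $f(s)$ by $f(\tau s)/(M\tau^2)$, and scaling the other data accordingly, preserves $Q$, $T$, $\nu$ and $b\Delta/\varepsilon$. We may thus assume $\tau=M=1$. Then $Q=2/\varepsilon$, $F\le2$ and $T\le Q^2$. The symbol $\lesssim$ hides absolute constants.

### C.1 A smooth search tree

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let
$$
\varphi_x(y)=\int_0^y\big(1-\psi(z/x)\big)\,dz .
$$
Thus $\varphi_x(y)=y$ for $y\le x$, the function $\varphi_x$ is constant on $[2x,\infty)$, and $\varphi_x\le2x$.

Let $0<a\le\rho$ and an integer $H\ge1$ be given. For $1\le h\le H$ put
$$
\rho_h=2\rho+\sqrt{2^ha\rho},\qquad D_0=2a\rho,\qquad D_h=2D_{h-1}+6a\rho_h .
$$
Since $2^{-h}D_h=D_0+6a\sum_{i=1}^h2^{-i}\rho_i$ and $a\le\rho$, we have $D_h\le29\cdot2^ha\rho$. The parameters chosen in C.3 will satisfy
$$
\textstyle\sum_{h=1}^H\rho_h\le1/12. \tag{8}
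$$

Take a complete binary tree of height $H$. Number its $K=2^H-1$ internal nodes in in-order, and its $K+1$ leaves from left to right. The path to leaf $t$ turns left at node $t$ if $t\le K$, and turns right at node $t-1$ if $t\ge2$.

Let $y\in\mathbb R^K_{\ge0}$. The left and right edges below a node $t$ of height $h$ have weights
$$
W_t^-=1-\psi(y_t/\rho_h),\qquad W_t^+=\psi(y_t/\rho_h-1).
$$
Leaf $t\le K$ has value $a\varphi_\rho(y_t)$, and leaf $K+1$ has value $0$. If the children of node $t$ have values $V^-$ and $V^+$, the node has value
$$
W_t^-V^-+(1-W_t^-)D_{h-1}+W_t^+V^++a(\varphi_{3\rho_h}-\varphi_\rho)(y_t). \tag{9}
$$
By induction, values at height $h$ lie in $[0,D_h]$.

Let $\Phi(y)$ be the value of the root, and let $\Phi^\circ(y)$ be its value when all leaves are set to zero. Let $w_t$ and $\bar w_t$ be the products of the edge weights from the root to leaf $t$ and to node $t$, respectively. Then
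$$
\Phi=\Phi^\circ+\sum_{t\le K}w_t\,a\varphi_\rho(y_t).
$$

The *search path* of $y$ starts at the root and turns left at node $t$ exactly when $y_t\le2\rho_h$. The weight of any edge leaving this path vanishes at $y$, together with all its derivatives.

**Lemma C.1.** *If $y_K\le\rho$, then $\max_t\partial_t\Phi(y)-y^\top\nabla\Phi(y)\ge a/2$.*

*Proof.* Differentiating (9) gives
$$
\partial_t\Phi=\bar w_t\Big[-(W_t^-)'(D_{h-1}-V^-)+(W_t^+)'V^++a(\varphi'_{3\rho_h}-\varphi'_\rho)(y_t)\Big]+w_t\,a\varphi'_\rho(y_t).
$$
Every term is nonnegative. All of them vanish unless node $t$ is on the search path and $y_t<6\rho_h$. By (8), $y^\top\nabla\Phi\le\frac12\max_t\partial_t\Phi$. It remains to find $t$ with $\partial_t\Phi\ge a$.

Suppose some node on the path has $\rho_h<y_t<3\rho_h$. At the first such node we have $\bar w_t=1$, $\varphi'_{3\rho_h}(y_t)=1$ and $\varphi'_\rho(y_t)=0$. Hence $\partial_t\Phi\ge a$.

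Otherwise every edge on the path has weight $1$. Since $y_K\le\rho$, the path ends at a leaf $t\le K$. It turned left at node $t$, so $y_t\le\rho_h$. As $w_t=\bar w_t=1$, we get $\partial_t\Phi\ge a\varphi'_{3\rho_h}(y_t)=a$. ∎

### C.2 Hiding the coordinates

Split $Km$ of the coordinates of $s$ into blocks $s^{(1)},\dots,s^{(K)}\in\mathbb R^m$, and ignore the others. Independently for each block, draw a uniform index $i_t$ and an independent vector $\xi_t\sim\mathcal N(0,\rho^2I/m)$. Put
$$
y_t=s^{(t)}_{i_t},\qquad \ell_t(s)=a\varphi_\rho(y_t)+\xi_t^\top s^{(t)},\qquad \Lambda_t=w_t\ell_t .
$$
Call the draw *good* if $\|\xi_t\|\le2\rho$ and $\|\xi_t\|_\infty\le c_0a\rho$ for all $t$.

**Lemma C.2.** *There are absolute constants $0<c_0\le1\le C_0$ such that the following hold on $S$ for every good draw.*

1. *At each point, at most one $\Lambda_t$ has a nonzero value, gradient or Hessian.*
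2. *$\|\nabla^2\Phi^\circ\|\le C_0/2$, $\ \|\nabla^2\Lambda_t\|\le C_0/2$, and $\|\nabla\Lambda_t\|\le C_0\rho$.*
3. *Wherever $y_K\le\rho$, the Frank–Wolfe gap of $-\Phi^\circ-\sum_t\Lambda_t$ is at least $3a/8$.*

*Proof.* Part 1 holds because only the leaf on the search path contributes.

For part 2, fix a point. Let $z_h$ and $W_h(z_h)$ be the variable and the edge weight at height $h$ on its search path. At this point, $\Phi^\circ$ agrees to second order with $\Psi_H$, where $\Psi_0=0$ and
$$
\Psi_h=D_{h-1}+W_h(z_h)(\Psi_{h-1}-E_h)+a(\varphi_{3\rho_h}-\varphi_\rho)(z_h).
$$
Here $E_h=D_{h-1}$ for a left turn and $E_h=0$ for a right turn, so $|\Psi_{h-1}-E_h|\le D_{h-1}$.

All weights lie in $[0,1]$, and $a\rho_h\le D_h$. Hence $|\partial_h\Psi_{h'}|\lesssim D_h/\rho_h$ for $h\le h'$. It follows that, for $h<h'$,
$$
|\partial_{h'}\partial_h\Psi_H|\lesssim\frac{D_h}{\rho_h\rho_{h'}}\lesssim2^{-(h'-h)/2},
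$$
while for every $h$,
$$
|\partial_h^2\Psi_H|\lesssim\frac{D_h}{\rho_h^2}+\frac a\rho\lesssim1 .
$$
The Hessian is symmetric with bounded absolute row sums, so $\|\nabla^2\Phi^\circ\|\lesssim1$.

Next write $w_t=\prod_hW_h$ along the path to leaf $t$. A nonnegative $C^2$ function $\phi$ on $\mathbb R$ satisfies $(\phi')^2\le2\|\phi''\|_\infty\phi$. Applying this to $1-W_h$ gives
$$
\|\nabla w_t\|^2\lesssim\rho^{-2}\sum_h(1-W_h)\prod_{h'\ne h}W_{h'}\le\rho^{-2}.
$$
The last sum is at most $1$ because it is the probability that exactly one of $H$ independent events fails. The entries of $\nabla^2w_t$ are $\lesssim1/(\rho_h\rho_{h'})\le2^{-(h+h')/2}/(a\rho)$ in absolute value, so $\|\nabla^2w_t\|\lesssim1/(a\rho)$.

For a good draw, $|\ell_t|\le3a\rho$, $\|\nabla\ell_t\|\le3\rho$ and $\|\nabla^2\ell_t\|\lesssim1$. The product rule completes part 2.

For part 3, write $\Phi^\circ+\sum_t\Lambda_t=\Phi+\Xi$ with $\Xi=\sum_tw_t\,\xi_t^\top s^{(t)}$. By Lemma C.1, the gap of $-\Phi$ is at least $a/2$. Only one leaf contributes to $\nabla\Xi$, and $\rho\le1$, so
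$$
\|\nabla\Xi\|_\infty\le c_0a\rho\big(1+\max_t\|\nabla w_t\|\big)\lesssim c_0a .
$$
Choose $c_0$ so that this is at most $a/16$. Adding $\Xi$ then changes the gap by at most $2\|\nabla\Xi\|_\infty\le a/8$. ∎

### C.3 The instance

Set $a=4C_0\varepsilon$ and $\rho=qa$. Let $H$ be the largest integer with $2^Ha\rho\le F/20000$.

The hypothesis on $q$ gives $\rho\le8C_0c/\log(2Q)$. Also $H\le2\log_2Q$ and $a\rho\le4C_0F\rho$. For small $c$, therefore, $H\ge1$ and $2H\rho\le1/24$. Moreover,
$$
\textstyle\sum_{h=1}^H\sqrt{2^ha\rho}\le3.5\sqrt{F/20000}<1/24 .
$$
This proves (8). By maximality of $H$, we have $T/q\lesssim K\le Q^2$.

Take $m=\lceil C_1Q^6(1+N_G)\rceil$ with $C_1$ a large constant. Then $Km\le r$ if $C$ is large enough. By Chebyshev's inequality for $\|\xi_t\|^2$ and the fourth moment bound for each entry, the draw fails to be good with probability at most
$$
K\Big(\frac2{9m}+\frac3{mc_0^4a^4}\Big)\le\frac1{16}.
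$$

A sample is a vector $\omega=(Z_1,\dots,Z_K)$. Define
$$
f=-\frac1{C_0}\Big(\Phi^\circ+\sum_t\Lambda_t\Big),\qquad \widetilde G(\cdot\,;\omega)=-\frac1{C_0}\nabla\Big(\Phi^\circ+\sum_tZ_t\Lambda_t\Big). \tag{10}
$$
For a good draw, Lemma C.2 shows that $\nabla f$ is $1$-Lipschitz. Also $f(0)=0$ and $f\ge-30\cdot2^Ha\rho\ge-F$. Finally,
$$
y_K\le\rho\quad\Longrightarrow\quad g^{FW}(s)\ge3\varepsilon/2. \tag{11}
$$

**Case (a).** Define $p$ by $1/p=\max\{1,\min\{\sigma/\rho,L\}^2\}$. Let the $Z_t$ be independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. The oracle is unbiased, and its variance is at most $(1/p-1)\rho^2\le\sigma^2$.

Integrating parts 1 and 2 of Lemma C.2 along a segment gives $\sum_t\|\nabla\Lambda_t(s)-\nabla\Lambda_t(s')\|\le C_0\|s-s'\|$. Hence
$$
\mathbb E\|\widetilde G(s;\omega)-\widetilde G(s';\omega)\|^2\le\big(1+(1/p-1)\big)\|s-s'\|^2\le L^2\|s-s'\|^2 .
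$$
We also have $(1+\nu^2)p\lesssim1$.

**Case (b).** Let all $Z_t=0$, and put $p=0$. The oracle is deterministic and $1$-Lipschitz. Its bias is at most $\rho$, and $\rho\le b$ if $C\ge4\sqrt2\,C_0$.

In both cases, every good draw gives an instance satisfying Assumption 3.1.

### C.4 The cost of finding the hidden coordinates

**Lemma C.3.** *Let $\theta=ae_i+\xi\in\mathbb R^m$, with $i$ uniform and $\xi\sim\mathcal N(0,\rho^2I/m)$ independent. Suppose a procedure makes $k'\le m$ adaptive exact linear measurements of $\theta$, and then lists $k''$ vectors of $\ell_1$ norm at most $1$. The probability that some listed vector has $i$-th entry above $\rho$ is at most*
$$
\frac{k''}{m\rho}+\frac{a\sqrt{k'}}{2\rho}.
$$

*Proof.* By Gram–Schmidt, we may assume that the measurement vectors $u_1,\dots,u_{k'}$ are orthonormal. Let $\mathbb P_i$ be the law of the observations given $i$, and let $\mathbb P_0$ be their law when $\theta=\xi$.

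By isotropy, observation $l$ is conditionally Gaussian given the past, with variance $\rho^2/m$. Its mean is $au_{l,i}$ under $\mathbb P_i$ and $0$ under $\mathbb P_0$. The chain rule gives
$$
\frac1m\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{a^2}{2\rho^2}\sum_l\mathbb E_0\|u_l\|^2=\frac{a^2k'}{2\rho^2}.
$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $a\sqrt{k'}/(2\rho)$. Under $\mathbb P_0$ the list does not depend on $i$, and each listed vector has at most $1/\rho$ entries above $\rho$. ∎

Put $\theta_t=ae_{i_t}+\xi_t$. Define *stage-$t$ answers* by making three changes in (10), before differentiating:

- set $y_t=\dots=y_K=0$ in $\Phi^\circ$ and in all weights;
- delete the terms $\Lambda_u$ with $u>t$;
- replace $\ell_t$ by $\theta_t^\top s^{(t)}$.

These are the true answers at any point with $y_u\le\rho$ for all $u\ge t$. Indeed, the node functions in (9) are constant on $[0,\rho]$, with zero derivative there. Each leaf $u>t$ carries the factor $W^+_{u-1}$, which vanishes near the point. Finally, $\varphi_\rho$ is the identity on $[0,\rho]$.

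We run the algorithm in the following game, forcing it to produce an output if it would exceed a budget. A *proposal* is a query point or the output. The game starts in stage $1$. If a proposal in stage $t$ has $y_t>\rho$, that stage ends and the same proposal passes to stage $t+1$. Otherwise the proposal is *settled* in stage $t$ and, if it is a query, receives its stage-$t$ answer. The game stops when stage $K$ ends or the output is settled.

Let $X_t$ consist of $i_t$, $\xi_t$ and the entries $Z_t$ of all samples. The $X_t$ are independent. The game through stage $t$ is determined by $X_1,\dots,X_t$ and the algorithm's seed.

**Skipping is unlikely.** A *skip* is a proposal settled in some stage $t$ with $y_u>\rho$ for some $u>t$. Given the game through stage $t$, the later indices $i_u$ are uniform. So each proposal is a skip with probability at most $1/(m\rho)$. Since $N_f\le Q^3$ and $1/\rho\le Q$,
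$$
\mathbb P(\text{skip})\le\frac{N_f+N_G+1}{m\rho}\le\frac1{16}.
$$
If there is no skip and stage $K$ does not end, the game coincides with the true run, and the output has $y_K\le\rho$.

**Few stages are short.** Let $k_f=\lfloor4N_f/K\rfloor+1$ and $k_G=\lfloor4N_G/K\rfloor+1$. Since $T/q\lesssim K$, taking $c$ small and $C_1$ large gives $k_f\le m$ and
$$
k_f-1\le\frac{q^2}{400},\qquad (k_G-1)p\le\frac1{40},\qquad \frac{k_f+k_G}{m\rho}\le\frac1{80}.
$$
Call a stage *short* if it ends having answered fewer than $k_f$ value queries and fewer than $k_G$ hypergradient calls.

Condition on the seed and on $X_1,\dots,X_{t-1}$, and suppose stage $t$ begins. Consider a reference run of this stage in which every $Z_t$ is replaced by $0$ and the test $y_t>\rho$ is ignored. Halt it when the algorithm proposes its $k_f$-th value query of the stage, its $k_G$-th call of the stage, or its output.

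In the reference run, the answers to hypergradient calls do not involve $X_t$. Each value depends on $X_t$ only through one linear measurement of $\theta_t$. By Lemma C.3 and $\rho=qa$, some proposal of this run has $y_t>\rho$ with probability at most $1/80+1/40$.

The reference run is independent of the entries $Z_t$. Hence one of its answered calls uses a sample with $Z_t\ne0$ with probability at most $(k_G-1)p\le1/40$. If neither event occurs, the actual stage follows the reference run and is not short. So each stage is short with probability at most $1/16$.

**Conclusion.** At most $N_f/k_f+N_G/k_G<K/2$ stages can end without being short. If stage $K$ ends, then more than $K/2$ stages are short. By Markov's inequality, this has probability at most $1/8$.

The true output therefore has $y_K>\rho$ with probability at most $3/16$. Good draws have probability at least $15/16$, so for some good draw the conditional probability of $y_K>\rho$ is at most $1/5$. Together with (11), this proves the theorem. ∎

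## D Proof of Corollary 6.5

Take $q=\kappa$. Either $L/M\le\kappa$ or $\sigma\Delta/\varepsilon\le\kappa^2$, and in both cases $\nu\le\kappa$. Both counts in (3) are therefore $\widetilde O(\kappa T)$.

For the converse, $b,\sigma\le M\Delta$ gives $\kappa\le Q$. Let $N$ be the total budget. We may assume $N\le\kappa T\le Q^3$, so the dimension condition of Theorem 6.4 holds with $N_f=N_G=N$.

Let $q_1=\max\{1,\min\{\sqrt{\sigma\Delta/\varepsilon},L/M\}\}$. Then $q_1\le\sqrt Q$, so $q_1$ is admissible for large $Q$. At $q=q_1$ we have $1+\nu^2\ge q_1^2$, and case (a) gives $N>cq_1T$.

Let $q_2=\min\{b\Delta/(C\varepsilon),\ cQ/\log(2Q)\}$. If $q_2\ge1$, case (b) gives $N>cq_2T$. If $q_2<1$, the same inequality follows from $q_1\ge1$.

Since $b\Delta/\varepsilon\le Q$, we have $\max\{q_1,q_2\}\gtrsim\kappa/\log(2Q)$, which completes the proof. ∎
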